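# The price of safety certificates in reach-and-avoid control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference governors, Lyapunov based hierarchical designs and backup filters maintain a safety certificate: an obstacle-free set, taken from a fixed library, in which the output could be held forever. We determine how much travel time this costs. The plants have $p\ge2$ outputs, vector relative degree $r_1\le\dots\le r_p$ and bounded highest output derivatives. The obstacles are static and can be passed in a fixed time with small clearance $\delta$. Let $N=\delta^{-1/r_1}$ and $\log(1/\delta)\lesssim B\le N$. For minimum phase plants, the best library of $B$ bits has worst-case travel time of exact order $(N/B)^{1-1/r_p}$. With unstable linear internal dynamics and a long enough horizon, the order is $N/B$, up to a factor $N^\varepsilon$. The lower bounds hold with high probability among randomly placed disjoint balls, even if the map is known. The upper bounds are attained, for arbitrary obstacles, by an explicit Lyapunov based governor that receives waypoints from a planner. For the extended unicycle with bounded inputs and velocities, the best libraries of logarithmic complexity lose a factor $\delta^{-1/6}$, up to a logarithm.

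## 1. Introduction

Controllers that steer a constrained system to a target while avoiding obstacles are often built in two layers. An inner loop is designed once, without knowledge of the obstacles. An outer loop adjusts its reference, and may do so only as long as freezing the reference would keep the system safe forever. This rule makes safety easy to prove. It is also known to make the motion slow.

Reference governors are the classical designs of this type, cf. Garone et al. (2017) and Nicotra and Garone (2018). Lanza and Braun (2024) apply the principle to nonlinear systems among spherical obstacles. Their virtual state advances only while the plant stays in an obstacle-free sublevel set of a Lyapunov function. Faster motion has been sought through better shaped sets, such as directional ellipsoids (Li et al., 2020) and simplices (İşleyen et al., 2022).

The same rule underlies funnel libraries (Majumdar and Tedrake, 2017), planners with fail-safe maneuvers (Kousik et al., 2020) and backup safety filters (Gurriet et al., 2020; Agrawal et al., 2024). Their conservatism is usually assessed in experiments, see for example Berrueta et al. (2026). Experiments cannot decide whether a better Lyapunov function or backup maneuver would remove the loss.

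Matni et al. (2024) call for a quantitative theory of layered architectures. Speed limits in random forests are derived by Karaman and Frazzoli (2012) and Choudhury et al. (2015), without a certificate requirement. Invariance entropy (Colonius and Kawan, 2009) measures the information needed to stay in one known set. We are not aware of a bound on the time lost among obstacles that holds for all inner loops at once.

In this paper we derive such a bound and a controller that attains it. We consider plants with vector relative degree $r_1\le\dots\le r_p$, $p\ge2$, bounded highest output derivatives, and linear unstable internal dynamics, if any. Among static tasks solvable in a fixed, sufficiently long time with clearance $\delta$, the worst-case travel time of the best design with a fixed number of regular parameters grows like $\delta^{-\alpha/r_1+o(1)}$, where
$$
\alpha:=\begin{cases}1-1/r_p&\text{for minimum phase plants,}\\ 1&\text{otherwise.}\end{cases}\tag{1}
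$$
Here "regular" means Hölder or semialgebraic dependence. The smallest relative degree determines how intricate a fast path can be. The largest one, or an unstable zero, determines how quickly the plant can stop. For a double integrator the loss is $\delta^{-1/4}$, up to a logarithm, while ball-shaped certificates lose at least $\delta^{-1/2}$. We also determine how the loss decreases as the library grows.

Several tools are borrowed. The blocking argument is the random construction of $\varepsilon$-nets (Haussler and Welzl, 1987), and is related to work on dense forests (Alon, 2018; Adiceam, 2020). The fast passage uses the walk-counting argument of Dirr et al. (2010). The controller combines the update law of explicit reference governors, in the form used by Lanza and Braun (2024), with a governed path parameter (Arslan, 2022), stable inversion (Devasia et al., 1996) and the entropy count of Kolmogorov and Tikhomirov (1959).

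Section 2 defines the plants, the certificates and the problem. Section 3 proves the lower bounds. Section 4 constructs the controller and combines the bounds. Section 5 gives examples and treats the unicycle, and Section 6 lists open questions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_r(q)$ for the open ball, $e_i$ for the unit vectors and $\log$ for the binary logarithm. Unless stated otherwise, $c,C>0$ are constants depending only on the plant, on the horizon $T$ and, where present, on $\varepsilon$. They may change from line to line. "For small $\delta$" refers to a threshold with the same dependence.

## 2. Problem formulation

We consider systems
$$
\dot x=f(x,u),\qquad z=h(x)\in\mathbb R^p,\qquad u\in U(x),\tag{2}
$$
with $p\ge2$ and $f$ locally Lipschitz.

**Assumption 1.** There are integers $1\le r_1\le\dots\le r_p$ and constants $0<a_0\le a_1$ with the following properties.

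1. The state is $x=(\xi,\eta,\vartheta)$, where $\xi$ collects the derivatives $z_i^{(m)}$, $0\le m<r_i$, and
$$
z_i^{(r_i)}=g_i(x,u),\qquad \dot\eta=A\eta+Ez.\tag{3}
$$
The component $\vartheta$ stays bounded whenever $\xi$ and $\eta$ do. Both $\eta$ and $\vartheta$ may be absent.
2. It holds that $g(x,U(x))\subset[-a_1,a_1]^p$. There is a locally Lipschitz map $\hat u(x,w)\in U(x)$ with $g(x,\hat u(x,w))=w$ for all $w\in[-a_0,a_0]^p$.
3. All eigenvalues of $A$ have positive real part, and $(A,E)$ is controllable. $\circ$

We call the plant *minimum phase* if $\eta$ is absent. Assumption 1 covers fully actuated mechanical systems with acceleration bounds, and flat models with jerk or snap bounds. It also covers every stabilizable square linear plant with a vector relative degree and no zeros on the imaginary axis, if the constraint is imposed on the $z_i^{(r_i)}$; see the normal form in Mueller (2009).

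The workspace is $W:=[-2,2]^p$. A solution of (2) on $[0,\infty)$ is *admissible* if $z(t)\in W$ for all $t$ and $\eta$ is bounded. A state is *at rest* if $z_i^{(m)}=0$ for $1\le m<r_i$ and $A\eta+Ez=0$. We fix a horizon $T\ge2$.

**Definition 1 (Task).** A set $O\subset\mathbb R^p$ and a rest state $x_0$ form a *task with clearance $\delta$* if there is an admissible solution from $x_0$ such that

- it is at rest with $z=0$ from time $T$ on, and
- its output $\gamma$ stays in $[-1,1]^p$ and at distance at least $\delta$ from $O$.

Such a $\gamma$ is called a *witness*. $\triangleleft$

**Definition 2 (Certificates).** A set $F\subset W$ *certifies* a state $x$ if the output of some admissible solution from $x$ stays in $F$ forever.

A *library* $\mathcal F$ is a family of nonempty subsets of $W$. It has *complexity at most $B$* if it can be split into at most $2^B$ classes such that sets in one class have Hausdorff distance at most $\delta/2$.

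An admissible solution is *$\mathcal F$-certified for $O$* if, for every $t$, some $F\in\mathcal F$ with $F\cap O=\emptyset$ certifies $x(t)$. $\triangleleft$

Nothing is assumed about how the input or the certificate is selected. The outer loop may know $O$ and have unlimited computing power. Only the library is fixed in advance.

**Lemma 2.1.** Let $\mathcal F=\{F_\zeta\mid\zeta\in Z\}$ with $Z\subset\mathbb R^d$. Suppose that

- (a) $Z$ is bounded and $\zeta\mapsto F_\zeta$ is Hölder continuous in the Hausdorff distance, or
- (b) the set $\{(z,\zeta)\mid \zeta\in Z,\ z\in F_\zeta\}$ is semialgebraic.

Then, for $\delta\le1/2$, the complexity of $\mathcal F$ is at most $C\log(1/\delta)$, where $C$ depends on the family.

*Proof.* In case (a), split $Z$ into cells whose diameter is a constant times a suitable power of $\delta$.

In case (b), cover $W$ by $m\le C\delta^{-p}$ closed cubes of diameter at most $\delta/2$. Put two sets in one class if they meet the same cubes. By quantifier elimination, whether $F_\zeta$ meets a given cube is decided by the signs of a bounded number of polynomials in $\zeta$ of bounded degree. A family of $Cm$ such polynomials has at most $C'm^d$ sign patterns (Warren, 1968; Pollack and Roy, 1993). $\square$

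**Remark 2.1.** For Lyapunov based governors, $F$ is the image under $h$ of a sublevel set on which the constraints hold. For backup filters, $F$ is the output set of the committed trajectory, or a tube around it. These designs have logarithmic complexity whenever (a) or (b) applies. In case (b), $\delta$ and any gains may be counted among the parameters. $\diamond$

**Remark 2.2.** Barrier functions designed one obstacle at a time are covered if they are always jointly feasible. Consider $z_i^{(r_i)}=u_i$ with $|u_i|\le1$. Let $b(x,q)$ be semialgebraic, also in $\delta$, and let $b(x,q)\ge0$ imply $\|h(x)-q\|\ge\delta$. Suppose that, for some set $X$ and every finite $Q$, admissible solutions can keep $\{x\in X\mid b(x,q)\ge0\ \forall q\in Q\}$ invariant. Then each $x\in X$ is certified by
$$
F_x=\{z\in W\mid \|z-q\|\ge\delta\text{ whenever }b(x,q)\ge0\}.
$$
To see this, exhaust a countable dense subset of $\{q\mid b(x,q)\ge0\}$ by finite sets and apply the Arzelà–Ascoli theorem. The sets $F_x$ belong to a semialgebraic family. $\diamond$

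The *travel time* of a solution is the infimum of all $t$ such that $\|z\|\le\delta$ on $[t,\infty)$. Let $\mathcal T_{\mathcal F}(O,x_0)$ be the infimum of the travel times of all $\mathcal F$-certified solutions from $x_0$. Without certificates, every task is solved in time $T$.

**Problem 1.** Determine the order of
$$
\Pi(\delta,B):=\inf_{\mathcal F}\ \sup_{(O,x_0)}\ \mathcal T_{\mathcal F}(O,x_0),
$$
where $\mathcal F$ ranges over libraries of complexity at most $B$ and $(O,x_0)$ over tasks with clearance $\delta$. Find a Lyapunov based controller that attains this order.

Throughout Sections 3 and 4, Assumption 1 holds, $\alpha$ is given by (1), and $N:=\delta^{-1/r_1}$.

## 3. Lower bounds for certified controllers

We first show that a small certificate forces slow motion. We then construct a sphere world which has a fast passage but blocks every large certificate of a given library.

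### 3.1 Braking

**Lemma 3.1.** There is a unit vector $n\in\mathbb R^p$ with the following property. Consider an admissible solution and $\ell>0$. Suppose that, for each $t\in[t_1,t_2]$, some admissible solution from $x(t)$ has an output $\tilde z$ that stays within distance $\ell$ of $z(t)$. Then
$$
|\langle n,z(t_2)-z(t_1)\rangle|\le
\begin{cases}C\ell^{\,1-1/r_p}(t_2-t_1)&\text{for minimum phase plants,}\\ C\ell\,(1+t_2-t_1)&\text{otherwise.}\end{cases}
$$

*Proof.* For minimum phase plants take $n=e_p$. If $r_p=1$, then $|\dot z_p|\le a_1$. If $r_p\ge2$, consider the Taylor polynomial of degree $r_p-1$ of $\tilde z_p-z_p(t)$ at time $0$. It is bounded by $(1+a_1)\ell$ on $[0,\ell^{1/r_p}]$. By Markov's inequality for polynomials, its derivative at $0$ is at most $C\ell^{1-1/r_p}$ in modulus. This derivative equals $\dot z_p(t)$, and integration gives the claim.

Otherwise let $v^*A=\lambda v^*$ with $v\ne0$. By controllability, $v^*E\neq0$. Scale $v$ so that $n^\top:=\operatorname{Re}(v^*E)$ is a unit vector, and set $\mu:=v^*\eta$. Since $\operatorname{Re}\lambda>0$ and $\eta$ is bounded along the solution with output $\tilde z$,
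$$
\mu(t)=-\int_0^\infty e^{-\lambda\tau}v^*E\tilde z(\tau)\,d\tau .
$$
Hence
$$
|\dot\mu(t)|=|\lambda\mu(t)+v^*Ez(t)|
=\Big|\lambda\int_0^\infty e^{-\lambda\tau}v^*E\big(\tilde z(\tau)-z(t)\big)\,d\tau\Big|\le C\ell .
$$
The claim follows from $v^*Ez=\dot\mu-\lambda\mu$. $\square$

### 3.2 A sphere world with a fast passage

Fix a unit vector $\nu$, not parallel to $e_1$, with $\langle n,\nu\rangle>0$. Let $\psi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi(t)=t$ on $[\frac14,\frac34]$. Define the straight motion
$$
\gamma^0(t):=L\big(\psi(t-T+1)-1\big)\nu .
$$
Here $L\in(0,\frac12]$ is so small that the derivatives of orders $1,\dots,r_p$ have norm at most $a_0/3$. Let $x_0$ be a rest state with output $z_0=-L\nu$. Set
$$
I:=[T-\tfrac34,T-\tfrac14],\qquad \beta:=\tfrac{L}{32}\langle n,\nu\rangle,\qquad
\Sigma_m:=\{z\mid |\langle n,z+\tfrac L2\nu\rangle|\le m\beta\}.
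$$
During $I$, the motion $\gamma^0$ crosses the slab $\Sigma_8$ with constant velocity $L\nu$. At all other times it is outside the interior of $\Sigma_8$.

**Lemma 3.2.** There is $T_0\ge2$, equal to $2$ for minimum phase plants, such that the following holds for $T\ge T_0$. Let $y$ be a smooth scalar function supported in $I$, with $|y|\le\beta$ and $|y^{(r_1)}|\le a_0/3$. Then there is a function $\gamma^1$ supported in $[0,1]$, with $\|\gamma^1\|\le\beta$, such that
$$
\gamma=\gamma^0+ye_1+\gamma^1\tag{4}
$$
is a witness for $(\emptyset,x_0)$.

*Proof.* By Assumption 1, every smooth output that starts at rest and satisfies $|\gamma_i^{(r_i)}|\le a_0$ can be generated. For minimum phase plants take $\gamma^1=0$.

Otherwise $\eta(0)=-A^{-1}Ez_0$, and the remaining requirement $\eta(T)=0$ reads
$$
\int_0^1e^{-At}E\gamma^1\,dt=-\int_{T-1}^\infty e^{-At}E(\gamma^0+ye_1-z_0)\,dt .
$$
Since $(A,E)$ is controllable, the left side is a surjective linear function of $\gamma^1\in C_c^\infty((0,1),\mathbb R^p)$. Fix a linear right inverse. The right side tends to zero as $T\to\infty$, uniformly in $y$. For large $T$, the solution $\gamma^1$ and its first $r_p$ derivatives therefore have norm at most $\min\{\beta,a_0/3\}$. In both cases $\|\gamma\|\le L+2\beta\le1$. $\square$

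For a small constant $\kappa\in(0,4^{-p}]$, consider a Poisson process in $\mathbb R^p$ with intensity $\rho$, where
$$
\rho:=\kappa N\delta^{1-p},\qquad D:=\rho^{-1/p}=\delta(\kappa N\delta)^{-1/p}.\tag{5}
$$
Since $N\delta\le1$, it holds that $4\delta\le D\le\kappa^{-1/p}/N$.

A Poisson point is a *center* if it lies in $\Sigma_3\cap[-3,3]^p$ and no other Poisson point is within distance $D$. Let $O_\delta$ be the union of the balls $\mathbb B_\delta(q)$ over all centers $q$. These balls are disjoint. For $r_1\ge2$, the ratio of their spacing to their radius tends to infinity as $\delta\to0$.

**Lemma 3.3.** Let $T\ge T_0$. If $\kappa$ is small enough, then for small $\delta$ the pair $(O_\delta,x_0)$ is a task with clearance $\delta$ with probability at least $1-\delta$.

*Proof.* *Lanes.* Let $M:=\lfloor c_1N\rfloor$, $\Delta:=1/(2M)$ and $t_k:=T-\frac34+k\Delta$. Consider integers $j_0,\dots,j_M$ with $j_0=j_M=0$ and $|j_{k+1}-j_k|\le1$, and set
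$$
y(t):=\delta\sum_{k=0}^{M-1}(j_{k+1}-j_k)\,\psi\Big(\frac{t-t_k}{\Delta}\Big).\tag{6}
$$
Then $|y^{(r_1)}|\le C\delta\Delta^{-r_1}\le C(2c_1)^{r_1}$. Fix $c_1\le\frac12$ so small that this is at most $a_0/3$ and that $L\Delta\ge\delta$.

*Sites.* A site is a pair of integers $(k,j)$ with $0\le k\le M$ and $j\ge0$. Its region is the closed $2\delta$-neighborhood of the parallelogram
$$
\{\gamma^0(t_k)+aL\nu+be_1\mid 0\le a\le\Delta,\ |b-j\delta|\le\delta\}.
$$
The site is *closed* if its region contains a center.

Each region has volume at most $C\delta^{p-1}/N$, so it contains a Poisson point with probability at most $C\kappa$. Since $\nu$ and $e_1$ are linearly independent and $L\Delta\ge\delta$, each region meets at most $m_0$ others, for a constant $m_0$. Any $m$ sites thus include at least $m/(m_0+1)$ with disjoint regions. For small $\kappa$, any $m$ given sites are therefore all closed with probability at most $36^{-m}$.

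*Walks.* A walk is a sequence of distinct sites that starts in row $j=0$ and uses the steps $(0,1)$ and $(\pm1,-1)$. It is *usable* if every step $(0,1)$ leaves a closed site. At least half of the steps of a walk go upward. Let $J:=\lceil2\log(1/\delta)\rceil$. A usable walk with $J$ steps exists with probability at most
$$
(M+1)\,3^J\,36^{-J/2}\le\delta .
$$
Assume that there is none. Let $j_k<J$ be the highest row in column $k$ reached by a usable walk, counting walks with no steps.

The site $(k,j_k)$ is not closed, since otherwise $(k,j_k+1)$ would be reached. The diagonal steps give $|j_{k+1}-j_k|\le1$.

If $j_0>0$, there is a closed site with $k,j<J$. Its region lies within distance $CJ/N$ of $\gamma^0(t_0)\in\partial\Sigma_8$. For small $\delta$ it therefore misses $\Sigma_3$, which is a contradiction. Hence $j_0=0$, and likewise $j_M=0$.

*The witness.* Since $|y|\le J\delta\le\beta$ for small $\delta$, Lemma 3.2 applies to (6). On $[t_k,t_{k+1}]$, the curve (4) lies in the parallelogram of $(k,j_k)$, so its distance from all centers exceeds $2\delta$. Outside $I$, its distance from $\Sigma_3$ is at least $4\beta\ge2\delta$. $\square$

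### 3.3 Large certificates are blocked

An *$\ell$-curve* is a continuous curve in $W$ that starts at some $a\in\Sigma_1$ and ends when it first reaches distance $\ell$ from $a$.

**Lemma 3.4.** Let $12D\le\ell\le\beta$, and let $\Gamma$ be a fixed $\ell$-curve. The probability that no center lies within distance $\delta/4$ of $\Gamma$ is at most $e^{-cN\ell}$.

*Proof.* For $1\le m\le\ell/(6D)$, choose $q_m\in\Gamma$ with $\|q_m-a\|=6mD$. There are at least $\ell/(12D)$ such points, and the balls $\mathbb B_{3D}(q_m)$ are disjoint.

A piece of $\Gamma$ in the closure of $\mathbb B_D(q_m)$ joins $q_m$ to the boundary of this ball. Let $U_m$ be the $\delta/4$-neighborhood of this piece. Slicing orthogonally to the chord of the piece gives $\operatorname{vol}U_m\ge cD\delta^{p-1}$. Moreover,
$$
U_m\subset\mathbb B_{2D}(q_m)\cap\Sigma_3\cap[-3,3]^p .
$$
Consider the event that $\mathbb B_{3D}(q_m)$ contains exactly one Poisson point and that this point lies in $U_m$. The point is then a center. By (5), the event has probability
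$$
\rho\operatorname{vol}(U_m)\,e^{-\rho\operatorname{vol}\mathbb B_{3D}(0)}\ge cND .
$$
These events are independent, which proves the claim. $\square$

**Theorem 3.1.** Let $T\ge T_0$, let $\delta$ be small, and let $\mathcal F$ have complexity at most $B$, where $\log(1/\delta)\le B\le N$. With probability at least $1-2\delta$, the pair $(O_\delta,x_0)$ is a task with clearance $\delta$ and
$$
\mathcal T_{\mathcal F}(O_\delta,x_0)\ge c\,(N/B)^\alpha .
$$

*Proof.* Let $\ell:=C_0B/N$. Choose $C_0$ so large that $\ell\ge12D$ and that the bound of Lemma 3.4 is at most $4^{-B}$. Let $\ell_0:=\min\{\beta,\beta/C\}$, with $C$ from Lemma 3.1.

If $\ell>\ell_0$, the asserted bound is a constant. It holds because $|z_i(t)-z_i(0)|\le a_1t^{r_i}$ and $\|z_0\|=L$. So let $\ell\le\ell_0$.

From each class of $\mathcal F$ in which some set contains an $\ell$-curve, select one such curve. With probability at least $1-2^B4^{-B}\ge1-\delta$, every selected curve passes within $\delta/4$ of a center. Every set of the corresponding class then has distance at most $3\delta/4$ from that center, and so meets $O_\delta$. Hence no set of $\mathcal F$ that is disjoint from $O_\delta$ contains an $\ell$-curve.

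A certified solution with finite travel time crosses $\Sigma_1$. Thus there is an interval $[t_1,t_2]$, before the travel time, on which $z\in\Sigma_1$ and for which $\langle n,z(t_2)-z(t_1)\rangle=2\beta$. By the previous paragraph, the hypothesis of Lemma 3.1 holds on this interval. This gives $t_2-t_1\ge c\ell^{-\alpha}$. Lemma 3.3 completes the proof. $\square$

The shapes most often used in practice can be considerably worse.

**Proposition 3.1.** Let $T\ge T_0$ and let $\delta$ be small. There is a task with clearance $\delta$ in which solutions certified by convex sets need time at least $c\delta^{-\alpha/2}$, and solutions certified by balls need time at least $c\delta^{-\alpha}$.

*Proof.* In Lemma 3.2, take a fixed $y$ with $|y|\le\beta/2$ and $y(t)=c(t-T+\frac12)^2$ for $|t-T+\frac12|\le\frac18$. Let $O$ be the complement of the open $\delta$-neighborhood of the witness.

Inside $\Sigma_3$, the free space lies within $\delta$ of a parabolic arc. In suitable affine coordinates $(a,b,b')\in\mathbb R\times\mathbb R\times\mathbb R^{p-2}$, it therefore satisfies
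$$
|a|\le C,\qquad |b-a^2|\le C\delta,\qquad \|b'\|\le C\delta .
$$
Evaluating $b-a^2$ at the endpoints and the midpoint of a free segment in $\Sigma_3$ shows that its length is at most $C\sqrt\delta$. Hence a free convex set that meets $\Sigma_1$ has diameter at most $C\sqrt\delta$. If the set is a ball, its chords in the $b$-direction show that its diameter is at most $C\delta$. Now apply Lemma 3.1 to the crossing of $\Sigma_1$. $\square$

## 4. Lyapunov based controller design

The reference of the inner loop consists of a scalar virtual state $\zeta$ and a window of waypoints. The waypoints are samples of a witness, supplied by a planner. No assumption on the obstacles is made in this section.

### 4.1 Reference curves

Let $\gamma$ be a witness, extended constantly to negative times. In this section $\Delta:=c_0/N$, with a constant $c_0\in(0,1]$. The $j$th *waypoint* is the value of $\xi$ along the witness at time $j\Delta$. It determines the Taylor polynomial $\gamma_{i,j}$ of $\gamma_i$ of degree $r_i-1$ at that time.

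Fix a piecewise polynomial $\varphi\in C^{r_p+1}(\mathbb R)$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\varphi(\theta-j)=1$. Define
$$
P_i(\theta):=\sum_{j\in\mathbb Z}\varphi(\theta/\Delta-j)\,\gamma_{i,j}(\theta).
$$
Then $P=\gamma(0)$ on $(-\infty,0]$ and $P=0$ on $[T+\Delta,\infty)$.

Fix an integer $k$ with $r_p\le k\le N$, and let $H:=k\Delta\le1$. Let $F_{P,\zeta}$ be the closed $\delta/4$-neighborhood of $P([\zeta-H,\zeta+H])$. It depends on at most $2k+3$ waypoints. The library $\mathcal F_k$ consists of these sets, for all $\zeta\in\mathbb R$ and all witnesses of all tasks.

**Lemma 4.1.** If $c_0$ is small enough, then
$$
\|P-\gamma\|\le\delta/4,\qquad |P_i^{(m)}|\le C\quad(0\le m\le r_i).
$$
Moreover, for $\delta\le1/2$, the complexity of $\mathcal F_k$ is at most $C_1(k+\log(1/\delta))$, with a constant $C_1\ge1$.

*Proof.* For $|\theta-j\Delta|\le\Delta$ and $m\le r_i$, Taylor's theorem gives $|(\gamma_{i,j}-\gamma_i)^{(m)}|\le a_1\Delta^{r_i-m}$ almost everywhere. By the product rule,
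$$
|(P_i-\gamma_i)^{(m)}|\le C\Delta^{r_i-m}.
$$
The derivatives $\gamma_i^{(m)}$ are bounded in terms of $a_1$ and $T$. Also $\Delta^{r_i}\le\Delta^{r_1}\le c_0\delta$. This proves the first claim.

For the second claim, sample $P_i$ at $\zeta+j\Delta$, $|j|\le k$, and round the samples to multiples of $\Delta^{r_1}$. The first $r_i$ rounded samples have at most $C/\delta$ possible values each. The $r_i$th differences of the rounded samples are bounded by $C\Delta^{r_1}$. Hence each later sample has at most $C$ possible values, given its predecessors. In total there are at most $2^{C_1(k+\log(1/\delta))}$ sample patterns.

Suppose two windows have the same pattern. In coordinate $i$, their difference has samples of size at most $\Delta^{r_1}$ and a bounded $r_i$th derivative. Lagrange interpolation at $r_i$ consecutive samples bounds the difference by $C\Delta^{r_1}$, with $C$ independent of $c_0$. For small $c_0$, the two sets are at Hausdorff distance at most $\delta/2$. $\square$

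In particular, $F_{P,\zeta}$ lies within distance $\delta/2$ of the witness. It is therefore contained in $W$ and disjoint from $O$.

### 4.2 Virtual dynamics and inner loop

For a small constant $c_2\in(0,1]$ and a given $\varepsilon>0$, set
$$
\begin{aligned}
&\omega:=c_2H^{-1/r_p},&&K:=r_p&&\text{for minimum phase plants,}\\
&\omega:=c_2N^{-\varepsilon},&&K:=\max\{r_p,\lceil2r_1/\varepsilon\rceil\}&&\text{otherwise.}
\end{aligned}\tag{7}
$$
In both cases $\omega\le c_2H^{-1/r_p}$. A path parameter $s$ follows $\zeta$ through the filter
$$
\Big(\frac1\omega\frac{d}{dt}+1\Big)^Ks=\zeta .\tag{8}
$$
In the coordinates $\sigma:=H^{-1}\big(s-\zeta,\ \dot s/\omega,\ \dots,\ s^{(K-1)}/\omega^{K-1}\big)$, this reads
$$
\dot\sigma=\omega\Lambda\sigma-H^{-1}\dot\zeta\,e_1,\tag{9}
$$
where $\Lambda$ is the companion matrix with the single eigenvalue $-1$. Choose a quadratic norm with $\|\sigma\|\le\|\sigma\|_a$ and $\|e^{\Lambda t}\sigma\|_a\le e^{-t/2}\|\sigma\|_a$.

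Let $\xi_{\rm ref}$ collect the time derivatives of the $P_i(s(t))$ of orders below $r_i$, and let $w_{{\rm ref},i}$ be the derivative of order $r_i$. Let $\hat s(\tau)$ be the solution of (8) from the current filter state with $\zeta$ frozen, and set
$$
\eta_{\rm ref}:=-\int_0^\infty e^{-A\tau}EP(\hat s(\tau))\,d\tau .
$$
All three quantities are functions of $\zeta$ and of the filter state $(s,\dots,s^{(K-1)})$.

For frozen $\zeta$ it holds that $\dot\eta_{\rm ref}=A\eta_{\rm ref}+EP(s)$. At fixed filter state, $\partial_\zeta\hat s(\tau)$ is the step response of (8), which lies in $[0,(\omega\tau)^K]$. Since $P'$ is bounded,
$$
\|\partial_\zeta\eta_{\rm ref}\|\le C\omega^K.\tag{10}
$$

With the input $w=g(x,u)$, equations (3) form a linear system $(\mathbf A,\mathbf B)$ for $(\xi,\eta)$. It is controllable by the Hautus test. Indeed, a left eigenvector that annihilates $\mathbf B$ has zero $\xi$-part, and its $\eta$-part then annihilates $E$. Choose $G$ such that $\mathbf A+\mathbf BG$ is Hurwitz. The inner loop is
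$$
u=\hat u(x,\,w_{\rm ref}+Ge),\qquad e:=(\xi-\xi_{\rm ref},\ \eta-\eta_{\rm ref}).\tag{11}
$$
It yields
$$
\dot e=(\mathbf A+\mathbf BG)e-\big(0,\ \dot\zeta\,\partial_\zeta\eta_{\rm ref}\big).\tag{12}
$$
For minimum phase plants the $\eta$-components are omitted. Let $\|\cdot\|_b\ge\|\cdot\|$ be a quadratic norm that decays exponentially under $\mathbf A+\mathbf BG$. We use the Lyapunov function
$$
V:=\max\{\|\sigma\|_a,\ 4\|e\|_b/\delta\}.
$$

**Lemma 4.2.** Let $c_2$ and $\delta$ be small. Whenever $V\le1$, the feedback (11) is well defined and $F_{P,\zeta}$ certifies $x$.

*Proof.* If $V\le1$, then $|s-\zeta|\le H$ and $|s^{(m)}|\le CH\omega^m$ for $1\le m\le K$. By the chain rule, $w_{{\rm ref},i}$ is a finite sum of terms. Each term is some $P_i^{(m)}(s)$, $1\le m\le r_i$, multiplied by $m$ derivatives of $s$ of total order $r_i$. Since $H\le1$,
$$
|w_{{\rm ref},i}|\le CH\omega^{r_i}\le Cc_2H^{1-r_i/r_p}\le a_0/2
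$$
for small $c_2$. Also $\|Ge\|\le a_0/2$ for small $\delta$. So (11) is well defined. Moreover, $\|z-P(s)\|\le\delta/4$, which gives $z\in F_{P,\zeta}$.

Now freeze $\zeta$. By (9) and (12), $V$ decays exponentially. Hence the above bounds persist, $\eta$ is bounded, and the output stays in $F_{P,\zeta}$. $\square$

On $\{V\le1\}$, both $V$ and (11) use only the waypoints that define $F_{P,\zeta}$.

### 4.3 The closed loop

The virtual state is updated by
$$
\dot\zeta=H\omega\max\{0,\,1-V\},\qquad \zeta(0)=0,\quad\sigma(0)=0,\tag{13}
$$
and is halted when it reaches $T+\Delta+H$.

**Theorem 4.1.** Let $\varepsilon>0$, let $\delta$ be small, and let $r_p\le k\le N$. For every task with clearance $\delta$ and every witness, the solution of (2), (8), (11), (13) has the following properties.

1. It is admissible and $\mathcal F_k$-certified for $O$.
2. It satisfies $z(t)\to0$ as $t\to\infty$.
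3. Its travel time is at most $C(N/k)^{1-1/r_p}$ for minimum phase plants, and at most $CN^{1+\varepsilon}/k$ otherwise.

*Proof.* Since $x_0$ is at rest, $e(0)=0$ and $V(0)=0$. Let $b_0:=\|e_1\|_a\ge1$. As long as $V\le1$, (9) and (13) give, almost everywhere,
$$
\tfrac{d}{dt}\|\sigma\|_a\le-\tfrac\omega2\|\sigma\|_a+b_0\,\omega\,(1-\|\sigma\|_a).
$$
Therefore $\|\sigma\|_a\le V_*:=2b_0/(2b_0+1)$, where $\frac23\le V_*<1$.

For minimum phase plants, $e\equiv0$. Otherwise $0\le\dot\zeta\le1$, and (7), (10) and (12) give
$$
\|e\|_b\le C\omega^K\le C\delta^2\le\delta/8
$$
for small $\delta$. In both cases $V\le V_*<1$. So the solution exists for all times, and Lemma 4.2 proves item 1.

Until $\zeta$ halts, $\dot\zeta\ge(1-V_*)H\omega$. It therefore halts by time $C/(H\omega)$. From then on $s\ge T+\Delta$, so $P(s)=0$ and $\|z\|\le\|e\|_b\le\delta/4$. Moreover $e\to0$, which proves item 2. Item 3 follows from (7) and $H=c_0k/N$. $\square$

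Together, the two theorems answer Problem 1, up to the factor $N^\varepsilon$ in the second case below.

**Theorem 4.2.** Let Assumption 1 hold and let $N=\delta^{-1/r_1}$. For small $\delta$ and $2C_1\log(1/\delta)\le B\le N$, the following bounds hold.

1. If the plant is minimum phase, then
$$
c\,(N/B)^{1-1/r_p}\le\Pi(\delta,B)\le C\,(N/B)^{1-1/r_p}.
$$
2. If the plant is not minimum phase, $T\ge T_0$ and $\varepsilon>0$, then
$$
c\,N/B\le\Pi(\delta,B)\le C\,N^{1+\varepsilon}/B .
$$

*Proof.* The lower bounds follow from Theorem 3.1. For the upper bounds take $k=\lfloor B/(2C_1)\rfloor$. For small $\delta$, this lies in $[r_p,N]$ and is at least $cB$. By Lemma 4.1, $\mathcal F_k$ has complexity at most $B$. Now apply Theorem 4.1. $\square$

**Remark 4.1.** For $k=r_p$, the sets $F_{P,\zeta}$ belong to a semialgebraic family with a fixed number of parameters. By Lemma 2.1 and Theorem 3.1, no such family has a better exponent than $\alpha/r_1$. For minimum phase plants with $r_p\ge2$, a travel time bounded independently of $\delta$ requires $B\ge cN$, and $B=N$ suffices. $\diamond$

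**Remark 4.2.** The loss is not caused by limited sensing. In Lemma 3.3, $j_k$ is determined by walks with fewer than $J$ steps. For minimum phase plants, the witness can thus be generated online from the obstacles within distance $C\log(1/\delta)/N$. With high probability, an uncertified controller with this small range crosses $O_\delta$ in time $T$. A certified controller with the full map needs time $c(N/B)^\alpha$. $\diamond$

## 5. Illustrations

The table lists the exponent of $1/\delta$ in the worst-case travel time. The first column is exact. The other two are the lower bounds of Proposition 3.1.

| Plant | Best library with $B\asymp\log(1/\delta)$ | Convex sets | Balls |
|---|---|---|---|
| bounded acceleration, $r_i=2$ | $1/4$ | $\ge1/4$ | $\ge1/2$ |
| bounded jerk, $r_i=3$ | $2/9$ | $\ge1/3$ | $\ge2/3$ |
| bounded snap, $r_i=4$ | $3/16$ | $\ge3/8$ | $\ge3/4$ |
| $r_i=2$ with an unstable zero | $1/2$ | $\ge1/2$ | $\ge1$ |

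Aguiar et al. (2005) showed that free timing along a path removes the limitation which unstable zeros place on the tracking error. The last row shows that these zeros do limit the travel time once a certificate must be kept.

For $z^{(r)}=u$ with $|u_i|\le1$, we may rescale time by $N$ and space by $N^r$. Obstacles and clearance then have unit size. Tasks solvable in time of order $N$ take certified time of order $N^{2-1/r}/B^{1-1/r}$ in the worst case. For $r=2$, a sparse forest that can be crossed at a speed of order $N$ limits the certified speed to order $\sqrt{BN}$.

Finally, consider the extended unicycle used by Lanza and Braun (2024),
$$
\dot z=w_1(\cos\theta,\sin\theta),\qquad\dot\theta=w_2,\qquad\dot w=u,\tag{14}
$$
with the constraints $|u_i|\le1$, $|w_i|\le1$ and $z\in W$. A state is at rest if $w=0$. This system has no vector relative degree at rest, but the same method applies.

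**Proposition 5.1.** For (14), let $N:=\delta^{-1/3}$. For small $\delta$ and $C\log(1/\delta)\le B\le N$,
$$
c\,(N/B)^{1/2}\le\Pi(\delta,B)\le C\big(N\log(1/\delta)/B\big)^{1/2}.
$$
With discs as certificates, the worst-case travel time is at least $c\delta^{-1/2}$.

*Proof.* *Lower bounds.* Here $\|\ddot z\|\le2$, and $\dot z$ is a function of the state. So Lemma 3.1 holds with $r_p=2$ and $n=e_2$. Take $\nu=e_2$ and use (6) with $N=\delta^{-1/3}$. Then $|y^{(m)}|\le Cc_1$ for $m=1,2,3$. On $I$, the curve $\gamma^0+ye_1$ is generated by
$$
w_1=(L^2+\dot y^2)^{1/2},\qquad\theta=\tfrac\pi2-\arctan(\dot y/L).
$$
Outside $I$ it is straight. It is therefore admissible if first $L$ and then $c_1$ are chosen small. The proofs of Lemmas 3.3 and 3.4 and of Theorem 3.1 now apply with $\alpha=\frac12$.

For discs, let $O$ be the complement of the open $\delta$-neighborhood of $\gamma^0$, and use Lemma 3.1 with $\ell=2\delta$.

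*Upper bound.* Let $\Delta:=c_0/N$ and consider an arc of a witness of duration $\Delta$. Choose coordinates with $z(0)=0$ and $\theta(0)=0$. Write $w(0)=(v_1,v_2)$ and $l(t):=\int_0^tw_1$. On $[0,\Delta]$,
$$
l=v_1t+O(\Delta^2),\qquad z_1=l+O(\Delta^3),\qquad z_2=\tfrac12v_1v_2t^2+O(\Delta^3).
$$
If $|v_1|\le\Delta$, then $z_2=O(\Delta^3)$. Otherwise $z_2=v_2l^2/(2v_1)+O(\Delta^3)$. For small $c_0$, the arc is thus within Hausdorff distance $\delta/8$ of a segment or a parabolic arc.

Segments and parabolic arcs form a semialgebraic family. By Lemma 2.1 with $\delta/2$ in place of $\delta$, the witness arcs of duration $\Delta$ have complexity at most $C\log(1/\delta)$. Let $H:=k\Delta$. The library of all witness arcs of duration $2H$ then has complexity at most $Ck\log(1/\delta)$. Choose $k\asymp B/\log(1/\delta)$ so that this is at most $B$.

Generate $s$ by (8) and (13), with $K=2$, $\omega=\frac12H^{-1/2}$ and $V=\|\sigma\|_a$. Composing the signed path length and the heading of the witness with $s$ gives a solution of (14) with output $\gamma(s)$. On $\{V\le1\}$ it satisfies
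$$
|w_i|\le H\omega\le1,\qquad|u_i|\le\dot s^2+|\ddot s|\le4H\omega^2=1 .
$$
Freezing $\zeta$ shows that $\gamma([\zeta-H,\zeta+H])$ certifies the state. As in Theorem 4.1, the travel time is at most $C/(H\omega)\le CH^{-1/2}$. $\square$

The sublevel sets of the unicycle Lyapunov function of Lanza and Braun (2024) project to discs. Under the constraints above, better certificates thus reduce the exponent from at least $1/2$ to $1/6$. For the unicycle the upper bound concerns the library only. We do not construct an inner loop with finitely many parameters for it.

## 6. Conclusions and outlook

For the plants of Assumption 1, we have determined the polynomial order of the time lost by keeping a safety certificate among static obstacles. It is set by the smallest and largest relative degrees, by the presence of unstable zeros, and by the complexity of the library. The loss already occurs among randomly placed disjoint balls, and a Lyapunov based governor attains the best possible exponent.

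The constants have not been optimized. A gap of $N^\varepsilon$ remains for non-minimum phase plants, and a logarithmic gap for the unicycle. The controller relies on a planner for its waypoints. Nonlinear unstable internal dynamics and moving obstacles are left open.
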